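# STRONGLY CONSISTENT SELECTION OF PARTIALLY LINEAR TIME SERIES MODELS

Claude

*Autonomous unpublished manuscript*

ABSTRACT: Gao and Tong (2002) select the regressors of a partially linear time series model with probability tending to one, assuming geometric mixing, homoscedastic martingale difference errors, moments of all orders and two derivatives. We give a criterion that almost surely selects the true model for all large samples under much weaker conditions. As restrictions on the design, we require the model to be identifiable on a chosen window, and the law of the nonparametric regressors there to be equivalent to a known measure. With martingale difference errors, mixing can then be replaced by ergodicity. With mixing at any polynomial rate, the martingale property can be dropped. One error moment of order above one suffices. The regression function needs only a finite multiscale roughness, which allows jumps. For a Banach space of bounded functions and bounded design densities, we show that consistent selection is possible if and only if the space is compactly embedded in $L^2$. We also show that the moment, dependence and design conditions cannot simply be removed.

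*Key words and phrases:* Compact embedding, ergodic process, model selection, partially linear model, strong consistency, variable selection.

## 1. Introduction

A partially linear model is a useful compromise between linear and nonparametric time series regression, provided that neither of its components carries redundant regressors. The model is

$$Y_t=U_t^\tau\beta_*+\phi_*(X_t)+e_t,\qquad t\ge1, \tag{1.1}$$

with $U_t\in R^p$ and $X_t\in R^q$. The task is to find the set $A_*$ of nonzero coordinates of $\beta_*$ and the smallest set $D_*$ of coordinates on which $\phi_*$ depends.

Gao and Tong (2002, Theorem 2.3) combine leave-one-out and Monte Carlo cross-validation and obtain $P(\hat A=A_*,\hat D=D_*)\to1$, together with an asymptotically optimal bandwidth. Their process is stationary and geometrically $\alpha$-mixing. Their errors are martingale differences with constant conditional variance and moments of every order. Their design density and conditional means have two continuous derivatives. Related cross-validation procedures are studied by Gao and Tong (2004) and Avramidis (2005).

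Other work treats parts of the problem. For independent data, Bunea (2004) selects the linear part, Zhang, Cheng and Liu (2011) separate linear from nonlinear effects, and Comminges and Dalalyan (2012) give tight conditions for high-dimensional nonparametric selection. For parametric time series, Kengne (2020) proves strong consistency, and Mendes (2026) allows a growing number of nested candidates. Chen, Gao and Li (2012) estimate (1.1) with a null recurrent regressor. Under ergodicity alone, Yakowitz, Györfi, Kieffer and Morvai (1999) and Morvai, Kulkarni and Nobel (1999) estimate a regression function when a Lipschitz or variation bound is known. Such estimates come with no rate, so they do not say whether a small estimated effect is exactly zero.

A further line of work asks when consistent decisions exist at all. Dembo and Peres (1994) treat independent data, and Nobel (2006) extends their results to countable unions of uniformly ergodic families. For independent data, Boeken, Skapinakis, Genin and Mooij (2026) test conditional independence consistently under equicontinuity, while Sutherland (2026) shows that continuity alone is not enough.

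The criterion in this paper asks how rough a member of a candidate model must be in order to leave residuals that are nearly unrelated to the regressors. This roughness diverges for a wrong model. It converges to *the same* finite limit for all correct models. A fixed charge per regressor therefore picks out the smallest correct model, and no rate in the ergodic theorem is needed. Under the identifiability and design conditions of Assumption 2.1, the results are as follows.

(i) Selection is correct for all large $T$ almost surely (Theorem 2.2). For stationary ergodic data, either martingale difference errors or polynomial mixing suffices, with one error moment of order above one. Null recurrent Harris regressors are covered when the errors are martingale differences with a bounded conditional moment of such an order. For a bounded design density on a cube, a single procedure handles every positive order of Sobolev or Hölder smoothness, as well as threshold models.

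(ii) With a product reference measure, the criterion also finds which regressors enter linearly. If no window is used, it allows the number of candidates to grow at any rate, the true model being fixed (Theorems 2.2 and 2.3).

(iii) Among Banach spaces of bounded functions, compactness is exactly the regularity that selection requires (Theorem 2.4). The other conditions cannot simply be deleted, whatever procedure is used (Theorem 2.5).

To our knowledge, neither consistent selection in (1.1) for general ergodic regressors nor the characterization in (iii) has been obtained before.

Several ingredients are borrowed. The residual statistic is that of Bierens (1982), used for estimation by Domínguez and Lobato (2004). Compact penalties for conditional moment problems appear in Chen and Pouzo (2012), and the search for the simplest function with acceptable residuals appears in Davies and Kovac (2001). Controlling a regression function through its increments over nested partitions follows Yakowitz et al. (1999). The necessity proof adapts the oscillation and Baire category arguments of Sutherland (2026) and Boeken et al. (2026).

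Section 2 gives the criterion and the theorems, Section 3 gives examples, and Section 4 discusses limitations. Appendix A lists the remaining assumptions, and Appendices B and C contain the proofs.

## 2. A selection criterion for semiparametric time series regression

Write $Z_t=(U_t,X_t)$ and $z=(u,x)$, where $p=0$ is allowed. Three objects are chosen in advance:

- a Borel weight function $w:R^{p+q}\to[0,1]$, whose positivity set we call the window;
- a reference probability measure $\nu$ on $R^q$;
- nested finite Borel partitions $\mathcal P_1,\mathcal P_2,\ldots$ of $R^q$ that together generate the Borel sets.

A typical choice is $w(z)=1\{x\in S\}$ with $\nu$ uniform on $S$. The *dyadic* partition $\mathcal P_l$ consists of the dyadic cubes of side $2^{-l}$ in $[-2^l,2^l)^q$ and the complement of their union. Put

$$w_t=w(Z_t),\qquad N_T=\sum_{t=1}^Tw_t,\qquad \mu_T=\frac1{N_T}\sum_{t=1}^Tw_t\delta_{Z_t}.$$

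Assumption A.1 says that averages under $\mu_T$ converge to averages under a probability measure $\mu$. For stationary ergodic regressors, $\mu$ is the law of $Z_t$ reweighted by $w$. Functions and sets of $x$ are also regarded as functions and sets of $z$.

ASSUMPTION 2.1. (i) If $b\in R^p$, $\psi$ is Borel and $u^\tau b+\psi(x)=0$ $\mu$-a.e., then $b=0$ and $\psi=0$ $\nu$-a.e.

(ii) $P(w_t>0,\ X_t\in E)=0$ for every $t$ and every $\nu$-null set $E$.

In the stationary ergodic case this says two things. On the window, no nontrivial linear combination of $U_t$ is a function of $X_t$. Also, the $x$-marginal of $\mu$ has the same null sets as $\nu$. Its density is unknown, and need not be continuous or bounded away from zero.

### 2.1. The criterion

For $\phi\in L^2(\nu)$, let $\Pi_l\phi(x)$ be the $\nu$-average of $\phi$ over the cell of $\mathcal P_l$ containing $x$, taken to be zero on null cells. Set $\Pi_0=0$, $d_l=\Pi_l-\Pi_{l-1}$ and

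$$G_\phi(x)=\sum_{l\ge1}l^2\{d_l\phi(x)\}^2. \tag{2.1}$$

We always use the version of $\phi$ that equals $\lim_l\Pi_l\phi(x)$ where a finite limit exists, and zero elsewhere. It is a version by the martingale convergence theorem.

Let $\Theta=R^p\times L^2(\nu)$ and $\theta_*=(\beta_*,\phi_*)$. For $\theta=(\beta,\phi)\in\Theta$, write $m_\theta(z)=u^\tau\beta+\phi(x)$ and $r_t(\theta)=w_t\{Y_t-m_\theta(Z_t)\}$. Define the roughness and the residual statistic by

$$R_T(\theta)=\|\beta\|^2+\int G_\phi\,d\nu+\int G_\phi\,d\mu_T, \tag{2.2}$$

$$V_T(\theta)=\frac1{N_T^2}\sum_{s,t=1}^Tr_s(\theta)r_t(\theta)\exp\left(-\tfrac12\|Z_s-Z_t\|^2\right). \tag{2.3}$$

Let $R(\theta)$ be (2.2) with $\mu$ in place of $\mu_T$. Take any positive $\gamma_T$ such that, almost surely,

$$\gamma_T\to\infty\quad\text{and}\quad \log\gamma_T/\log N_T\to0. \tag{2.4}$$

One such choice is $\gamma_T=\log(2+N_T)$. For a model $M\subseteq\Theta$, the criterion is

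$$Q_T(M)=\inf_{\theta\in M}\{\gamma_TV_T(\theta)+R_T(\theta)\}. \tag{2.5}$$

For closed $M$, this is the infimum of a jointly Borel function over a Polish space, and hence is universally measurable. Example 3.4 gives a closed form.

REMARK 2.1. The two integrals in (2.2) have different roles. An ergodic sample may remain for a long time in a set of small $\nu$-measure, and the $\mu_T$ term stops a wrong model from fitting it cheaply with spikes. The $\nu$ term makes sets of bounded roughness relatively compact in $\Theta$.

### 2.2. Selection of parametric and nonparametric regressors

Besides Assumption 2.1, we use convergence of sample averages (A.1), one of three conditions on the errors (A.2), and finiteness of $R(\theta_*)$ (A.3). They are stated in Appendix A.

THEOREM 2.1. *Let Assumptions 2.1 and A.1–A.3 hold. With probability one, simultaneously for all closed sets $M\subseteq\Theta$,*

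$$\lim_{T\to\infty}Q_T(M)=\begin{cases}R(\theta_*)&\text{if }\theta_*\in M,\\ \infty&\text{if }\theta_*\notin M.\end{cases}$$

*In the first case, any $\hat\theta_T\in M$ that comes within one of the infimum in (2.5) converges to $\theta_*$ in $\Theta$.*

For possibly empty sets $A\subseteq\{1,\ldots,p\}$ and $D\subseteq\{1,\ldots,q\}$, let

$$M(A,D)=\{(\beta,\phi):\ \beta_i=0\text{ for }i\notin A,\ \ \phi\text{ is }\nu\text{-a.e. a function of }x_D\}.$$

Call $D$ *sufficient* if $\phi_*$ is $\nu$-a.e. a function of $x_D$. Define

$$(\hat A,\hat D)\in\operatorname*{argmin}_{A,D}\ \{Q_T(M(A,D))+|A|+|D|\}. \tag{2.6}$$

When $\nu$ is a product measure, $\phi_*$ has the usual orthogonal (Hoeffding) decomposition $\sum_{S\subseteq\{1,\ldots,q\}}\phi_S(x_S)$. Call $j$ *inactive* if $\phi_S=0$ for every $S\ni j$. Call $j$ *linear* if $\phi_{\{j\}}$ is nonzero and affine, and $\phi_S=0$ for every other $S\ni j$. Otherwise call $j$ *nonlinear*. For $J$ disjoint from $D$, let $M(A,J,D)$ be obtained from $M(A,D)$ by adding to $\phi$ arbitrary linear combinations of $x_j$, $j\in J$.

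The following is the main result.

THEOREM 2.2. *Let Assumptions 2.1 and A.1–A.3 hold.*

(i) *Almost surely, for all large $T$, $\hat A=A_*$ and $\hat D$ is a sufficient set of smallest cardinality. In particular, if there is only one such set $D_*$, then*

$$P\left\{(\hat A,\hat D)=(A_*,D_*)\text{ for all large }T\right\}=1.$$

(ii) *If $\nu$ is a product measure, then $D_*$ is unique and $p+q+1$ values of the criterion suffice. Keep a regressor exactly when deleting it alone from the full model raises $Q_T$ by more than one. Almost surely, this rule returns $(A_*,D_*)$ for all large $T$.*

(iii) *Suppose that $\nu$ is a product measure whose marginals have finite positive variances. Almost surely, for all large $T$, the minimizer of*

$$Q_T(M(A,J,D))+|A|+|J|+2|D|$$

*consists of $A_*$, the set of linear coordinates and the set of nonlinear coordinates.*

REMARK 2.2. When $D_*$ is unique, any statistic computed in the selected model eventually equals the same statistic computed in the true model. In particular, the cross-validated bandwidth in the selected model satisfies $\hat h/h_0\to_p1$, with $h_0$ the optimal bandwidth of Gao and Tong, whenever the cross-validated bandwidth in the true model does.

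We next remove the upper bound on the number of candidates. Let $U_t$ and $X_t$ be infinite sequences, of which only finitely many coordinates appear in (1.1). Take $w\equiv1$. For each coordinate $j$, fix a probability measure $\nu_j$ and nested finite generating partitions of $R$. On the first $k$ coordinates use the product measure and the product partitions.

Let $V_T^{(k)}$ be (2.3) with the same residuals, but with the exponential factor computed from the first $k$ coordinates of $U$ and of $X$. Given $k_T\to\infty$, let $Q_T^\infty$ be (2.5) with $V_T$ replaced by $\sum_{k\le k_T}2^{-k}V_T^{(k)}$.

THEOREM 2.3. *In this setting, suppose that A.2 holds with $Z_t$ the whole sequence of candidates. Suppose also that Assumptions 2.1, A.1 and A.3 hold for the first $k$ coordinates, for every large $k$. Then, for any $k_T\to\infty$, the minimizer over $A,D\subseteq\{1,\ldots,k_T\}$ of*

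$$Q_T^\infty(M(A,D))+\sum_{i\in A}i+\sum_{j\in D}j$$

*almost surely equals $(A_*,D_*)$ for all large $T$.*

Theorems 2.1–2.3 are proved in Appendix B.

### 2.3. Necessity of the conditions

A sequence of tests or selection rules is called *consistent* on a class if its error probability tends to zero under each law in the class.

Fix $\nu$, and let $\mathbb B$ be a Banach space continuously embedded in $L^\infty(\nu)$. Let $\mathcal C(\mathbb B)$ be the class of i.i.d. laws with $p=1$ such that:

- $|Y_t|\le1$, $|U_t|\le1$, and $U_t$ is not almost surely a function of $X_t$;
- $X_t$ has a $\nu$-density with values in $[1/2,2]$;
- $E[Y_t|Z_t]=\beta_*U_t+\phi_*(X_t)$ with $\phi_*\in\mathbb B$.

THEOREM 2.4. *The following statements are equivalent.*

(i) *The unit ball of $\mathbb B$ is relatively compact in $L^2(\nu)$.*

(ii) *There are partitions, depending only on $\mathbb B$ and $\nu$, for which the conclusion of Theorem 2.2(i) holds whenever $\phi_*\in\mathbb B$, Assumptions 2.1, A.1 and A.2 hold, and the $x$-marginal of $\mu$ has a bounded $\nu$-density.*

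(iii) *There is a consistent test of $\beta_*=0$ on $\mathcal C(\mathbb B)$.*

Thus, if any method can decide about a single linear regressor from bounded i.i.d. data, then (2.6) selects the whole model almost surely from dependent, heavy-tailed data. For uniform $\nu$, every Hölder space satisfies (i). The space $C([0,1]^q)$ does not, as the functions $\cos(2\pi nx_1)$ show.

In the first two parts of the next theorem, $(U_t,X_t)$ is i.i.d., $U_t$ is a fair sign independent of $X_t\sim\nu$, and

$$Y_t=U_t\zeta_t, \tag{2.7}$$

where $\{\zeta_t\}$ is stationary and independent of the regressors. Then (1.1) holds with $\beta_*=E\zeta_t$, $\phi_*=0$ and $E[e_t|Z_t]=0$.

THEOREM 2.5. (i) *In (2.7), no test of $\beta_*=0$ is consistent over all i.i.d. sequences $\{\zeta_t\}$ with $E|\zeta_t|<\infty$.*

(ii) *In (2.7), no test of $\beta_*=0$ is consistent over all stationary Gaussian sequences $\{\zeta_t\}$ that have a spectral density.*

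(iii) *Let $Y_t=X_{t1}+X_{t2}+e_t$, with i.i.d. standard normal errors independent of $\{X_t\}$. Consider all stationary ergodic $\{X_t\}$ in $[-1,1]^2$ for which there is a unique smallest set $D_*$ such that $X_{t1}+X_{t2}$ is almost surely a function of $X_{tD_*}$, and for which that function can be taken to be a polynomial. No rule selects $D_*$ consistently on this class.*

REMARK 2.3. Part (i) shows that the moment order $r>1$ in A.2 cannot be lowered to one. It is a regression form of the known obstruction to testing a mean (Bahadur and Savage 1956; Dembo and Peres 1994). In part (ii) the data are ergodic and the errors have all moments, so the martingale and mixing conditions cannot both be dropped. Part (iii) shows that some restriction on the design, such as Assumption 2.1, is needed for ergodic data.

Theorems 2.4 and 2.5 are proved in Appendix C.

## 3. Examples and applications

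EXAMPLE 3.1 (the setting of Gao and Tong). Suppose that their Assumptions A.1, A.3 and A.4 hold. Let $S_w$ be the compact support of their weight function, assumed to have positive volume. Take $w=1\{x\in S_w\}$, $\nu$ uniform on $S_w$, and the dyadic partitions.

Mixing implies ergodicity, which gives our A.1. Their errors satisfy our A.2(a) with $r=2$. The function $\phi_*(x)=E[Y_t|X_t=x]-E[U_t|X_t=x]^\tau\beta_*$ is Lipschitz on $S_w$, so $|d_l\phi_*|\le C2^{-l}$ almost everywhere and our A.3 holds. Their density is bounded above and below on $S_w$. Assumption 2.1 therefore reduces to positive definiteness of $E[w_t\operatorname{Var}(U_t|X_t)]$.

Hence Theorem 2.2 covers their setting, with an almost sure conclusion, provided that their identifiability conditions hold on $S_w$. They state those conditions on all of $R^q$, although their proof also needs wrong models to have positive error on $S_w$ (see their (B.27)).

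EXAMPLE 3.2 (rough functions and infinite variance). Let $\nu$ be uniform on $[0,1]^q$, use the dyadic partitions, and let the $x$-marginal of $\mu$ have a bounded density. Put

$$\omega(h)^2=\sup_{\|v\|_\infty\le h}\int\{\phi_*(x+v)-\phi_*(x)\}^2dx,$$

where the integral is over those $x$ for which both points lie in the cube. Writing the variance on each cell as a double integral gives

$$\|d_{l+1}\phi_*\|_{L^2(\nu)}^2\le\|\phi_*-\Pi_l\phi_*\|_{L^2(\nu)}^2\le2^{q-1}\omega(2^{-l})^2.$$

So A.3 holds if $\phi_*\in L^2(\nu)$ and $\omega(h)=O(|\log h|^{-2})$. This covers every positive order of Hölder or $L^2$-Sobolev smoothness, and functions that are Hölder on each of finitely many polyhedra. The order need not be known.

For instance, take a stationary ergodic solution of

$$Y_t=aY_{t-1}+b\,1\{Y_{t-2}>c\}+e_t,\qquad 0<|a|<1,\quad b\ne0,\quad 0<c<1.$$

Let the $e_t$ be i.i.d. symmetric stable with index in $(1,2)$, each independent of the past. Take $p=0$, $X_t=(Y_{t-1},\ldots,Y_{t-q})$ with $q\ge2$, and let $w$ be the indicator of the cube. The density of $X_t$ is positive and bounded, because the stable density is. Theorem 2.2(iii) finds that lag one is linear, lag two is nonlinear and the other lags are inactive. Here the regression function is discontinuous and the errors have infinite variance.

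EXAMPLE 3.3 (long memory and unit roots). Keep $\nu$ and the condition on $\phi_*$ from Example 3.2, and let $w$ be the indicator of $[0,1]^{p+q}$. Let the errors satisfy A.2(a). All assumptions hold if $Z_t$ is stationary Gaussian with a nonsingular covariance matrix and autocovariances tending to zero, however slowly.

They also hold if $X_{t1}$ is a Gaussian random walk without drift and the remaining regressors form an independent i.i.d. sequence with a positive bounded density. In this case $Z_t$ is a null recurrent Harris chain, and Remark A.1 gives A.1.

EXAMPLE 3.4 (computation). Let $\nu$ and the partitions be products. Fix $(A,D)$ and discard observations with $w_t=0$. Form cells from the coordinates in $D$ only, omit null cells, and let $I_l(t)$ be the level-$l$ cell containing $X_t$. Put $v(I)=\nu(I)+\mu_T(I)$ and $\rho(I)=\nu(I)/v(I)$. Define

$$K_{st}=U_{sA}^\tau U_{tA}+\sum_{l\ge1}\frac{1\{I_l(s)=I_l(t)\}}{l^2v(I_l(t))}-\sum_{l\ge2}\frac{1\{I_{l-1}(s)=I_{l-1}(t)\}\rho(I_l(s))\rho(I_l(t))}{l^2\sum_I\nu(I)\rho(I)},$$

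where the inner sum runs over the level-$l$ cells in $I_{l-1}(t)$. Let $W_{st}=\gamma_TN_T^{-2}w_sw_t\exp(-\|Z_s-Z_t\|^2/2)$. With $Y$ the vector of responses,

$$Q_T(M(A,D))=Y^\tau W(\mathrm{Id}+KW)^{-1}Y. \tag{3.1}$$

To see this, note that $R_T$ is a squared Hilbert norm on the members of $M(A,D)$ for which it is finite. If $d_l\phi$ takes the value $a_I$ on $I$, then level $l$ contributes $l^2\sum v(I)a_I^2$. For $l\ge2$, the only constraints are $\sum\nu(I)a_I=0$ within each parent cell. They say that $(a_I)$ is orthogonal to $(\rho(I))$ there. Thus $K$ is the reproducing kernel at the sample points, and (3.1) is the usual ridge regression identity.

## 4. Discussion

Exact selection does not require a rate of convergence for an estimator of $\phi_*$. The only rate used here is that of a weighted average of the errors. Everything involving the regressors alone is handled by compactness and convergence of sample averages.

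The results have limits. They concern a fixed true model, so they do not replace minimax bounds such as those of Comminges and Dalalyan (2012). They concern (2.5), and we do not claim that cross-validation is consistent under the same conditions. Bandwidth optimality is only inherited, in the sense of Remark 2.2. A regressor that acts only outside the window is not selected. Finally, small-sample behaviour will depend on $\gamma_T$ and on the scale of the data, and we have not studied it numerically.

## APPENDIX A

Let $\Omega_t=\sigma(Z_1,\ldots,Z_t,e_1,\ldots,e_{t-1})$.

ASSUMPTION A.1. $N_T\to\infty$ almost surely. There is a nonrandom probability measure $\mu$ with $\int\|u\|\,d\mu<\infty$ such that, for each $\mu$-integrable Borel function $f$, $\int f\,d\mu_T\to\int f\,d\mu$ almost surely.

ASSUMPTION A.2. For some $r>1$, which need not be known, one of the following holds.

(a) $E[e_t|\Omega_t]=0$ and $\sup_tE[|e_t|^r|\Omega_t]<\infty$ almost surely.

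(b) $E[e_t|\Omega_t]=0$, $\sup_tE|e_t|^r<\infty$, and $\liminf N_T/T>0$ almost surely.

(c) $(e_t,Z_t)$ is strictly stationary and $\alpha$-mixing with $\alpha(n)=O(n^{-a})$ for some $a>0$. In addition, $E[e_t|Z_t]=0$ and $E|e_t|^r<\infty$.

ASSUMPTION A.3. $\phi_*\in L^2(\nu)$ and $\int G_{\phi_*}d\nu+\int G_{\phi_*}d\mu<\infty$.

REMARK A.1. Suppose that $Z_t$ is stationary and ergodic, with $Ew_t>0$ and $E(w_t\|U_t\|)<\infty$. Birkhoff's theorem then gives A.1 and the last condition in A.2(b).

Suppose instead that $Z_t$ is Harris recurrent with invariant measure $\pi$. The ratio limit theorem states that $\sum_{t\le T}f(Z_t)/\sum_{t\le T}g(Z_t)\to\int f\,d\pi/\int g\,d\pi$ almost surely, for $f,g\in L^1(\pi)$ with $\int g\,d\pi\ne0$ (Meyn and Tweedie 1993, Theorem 17.3.2). So A.1 holds if $0<\int w(1+\|u\|)\,d\pi<\infty$.

## APPENDIX B

This appendix proves Theorems 2.1–2.3. The martingale part of the first lemma is the argument of Chow (1965), written for a Hilbert space.

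LEMMA B.1. *Assume A.2 and $N_T\to\infty$ almost surely. Let $\Lambda$ be a probability measure on a standard Borel space, and let $k(s,z)$ be a measurable complex function with $|k|\le1$. Put $k_t=k(\cdot,Z_t)$ and $S_T=\sum_{t\le T}w_te_tk_t\in L^2(\Lambda)$. Then, for some $\delta>0$, $\|S_T\|=O(N_T^{1-\delta})$ almost surely.*

*Proof.* We may assume $r\le2$.

*Cases (a) and (b).* Fix $b\in(1/r,1)$ and put $c_t=w_t(1+N_t)^{-b}$. Both $c_t$ and

$$H_t=\sum_{j\le t}c_j^rE[|e_j|^r|\Omega_j]$$

are $\Omega_t$-measurable. We claim that $H_\infty<\infty$ almost surely. In case (a) this follows from

$$\sum_tc_t^r\le\sum_tw_t(1+N_t)^{-br}\le\int_0^\infty(1+y)^{-br}dy<\infty.$$

In case (b) it holds because $c_t=O(t^{-b})$ almost surely and $\sum_tt^{-br}E|e_t|^r<\infty$.

For an integer $n$, let $\eta_t=c_te_t1\{H_t\le n\}$. Then $E[\eta_t|\Omega_t]=0$ and $\sum_tE|\eta_t|^r\le n$. Put $\eta_t'=\eta_t1\{|\eta_t|\le1\}$ and $\eta_t''=\eta_t-\eta_t'$, so that $\sum_tE(\eta_t')^2\le n$ and $\sum_tE|\eta_t''|\le n$.

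The partial sums of $\sum_t(\eta_t'-E[\eta_t'|\Omega_t])k_t$ form an $L^2$-bounded martingale in a Hilbert space, and so converge almost surely. The series $\sum_t(\eta_t''-E[\eta_t''|\Omega_t])k_t$ converges absolutely almost surely. Their sum is $\sum_t\eta_tk_t$. Hence $\sum_tc_te_tk_t$ converges almost surely on $\{H_\infty\le n\}$, and therefore almost surely. Kronecker's lemma gives $\|S_T\|=o(N_T^b)$.

*Case (c).* We may assume $a<1$. The summands of $S_T$ have mean zero. Split $e_t$ at $|e_t|=\kappa$ and centre both parts. For bounded real variables measurable at times $n$ apart,

$$|\operatorname{Cov}(\xi,\eta)|\le4\alpha(n)\|\xi\|_\infty\|\eta\|_\infty$$

(Ibragimov 1962). Apply this to the real and imaginary parts of the truncated summands for each $s$, and integrate over $\Lambda$. This gives

$$E\|S_T\|\le C\kappa T^{1-a/2}+2T\kappa^{1-r}E|e_1|^r.$$

With $\kappa=T^{a/4}$, the right side is $O(T^{1-c})$, where $c=(r-1)a/4$.

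Take an integer $n\ge3/c$ and put $T_j=j^n$. Then $\sum_jjE\|S_{T_j}\|/T_j<\infty$, so $\|S_{T_j}\|/T_j=o(1/j)$ almost surely. By Minkowski's inequality,

$$\Delta_j=T_j^{-1}\sum_{T_j<t\le T_{j+1}}|e_t|$$

satisfies $E\Delta_j^r=O(j^{-r})$. For $0<\epsilon<1-1/r$ we have $\sum_jE(j^\epsilon\Delta_j)^r<\infty$, so $\Delta_j=o(j^{-\epsilon})$ almost surely. Thus $\|S_T\|/T=O(T^{-\epsilon/n})$. Finally, $N_T/T\to Ew_1>0$ by ergodicity. ∎

Now let $\Lambda$ be the standard normal law on $R^{p+q}$. For a probability measure $\lambda$ and $f\in L^1(\lambda)$, define $F(f,\lambda)\in L^2(\Lambda)$ by

$$F(f,\lambda)(s)=\int f(z)e^{is^\tau z}\lambda(dz).$$

Then $\|F(f,\lambda)\|\le\int|f|\,d\lambda$. The formula for the normal characteristic function gives

$$V_T(\theta)=\int\Big|\frac1{N_T}\sum_{t\le T}r_t(\theta)e^{is^\tau Z_t}\Big|^2\Lambda(ds). \tag{B.1}$$

Let $\mathcal F$ be the countable family consisting of the coordinates $u_i$ and the indicators of all cells of all the partitions.

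LEMMA B.2. *Under the conditions of Theorem 2.1, there is an event of probability one on which*

$$\gamma_TV_T(\theta_*)\to0,\qquad R_T(\theta_*)\to R(\theta_*), \tag{B.2}$$

*and, for every $f\in\mathcal F$,*

$$\int f\,d\mu_T\to\int f\,d\mu,\qquad\|F(f,\mu_T)-F(f,\mu)\|\to0. \tag{B.3}$$

*Proof.* Outside a $\nu$-null set, $G_{\phi_*}$ is finite and our version of $\phi_*$ agrees with the one in (1.1). By Assumption 2.1(ii), the observations with $w_t>0$ almost surely avoid that set. Hence $r_t(\theta_*)=w_te_t$. The first limit in (B.2) follows from (B.1), Lemma B.1 and (2.4). The second follows from A.1 and A.3.

The first limit in (B.3) is A.1. For each fixed $s$, A.1 also gives $F(f,\mu_T)(s)\to F(f,\mu)(s)$ almost surely. By Fubini's theorem, almost surely this holds for $\Lambda$-almost every $s$. Since $\int|f|\,d\mu_T$ is almost surely bounded, dominated convergence gives the second limit. ∎

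The next lemma is deterministic once this event has been fixed.

LEMMA B.3. *On the event of Lemma B.2, let $T_n\to\infty$, and let $\theta_n=(\beta_n,\phi_n)$ satisfy $\sup_nR_{T_n}(\theta_n)<\infty$ and $V_{T_n}(\theta_n)\to0$. Then*

$$\theta_n\to\theta_*\ \text{ in }\Theta\qquad\text{and}\qquad\liminf_nR_{T_n}(\theta_n)\ge R(\theta_*).$$

*Proof.* It suffices to show that every subsequence has a further subsequence along which both conclusions hold. Let $C$ bound $R_{T_n}(\theta_n)$, $R_{T_n}(\theta_*)$ and $R(\theta_*)$.

*Step 1: compactness.* The functions $d_l\phi_n$, $l\ge1$, are orthogonal in $L^2(\nu)$. Therefore

$$\|\beta_n\|^2+\|\phi_n\|_{L^2(\nu)}^2\le C,\qquad\|\phi_n-\Pi_L\phi_n\|_{L^2(\nu)}^2\le C/L^2.$$

Each $\Pi_L$ has finite rank, so $\{\theta_n\}$ is totally bounded. Pass to a subsequence with $\theta_n\to\theta=(\beta,\phi)$. For each fixed $l$, the finitely many values of $\Pi_l\phi_n$ converge to those of $\Pi_l\phi$.

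*Step 2: lower semicontinuity.* By Step 1 and the first limit in (B.3),

$$\int(d_l\phi_n)^2d\mu_{T_n}\to\int(d_l\phi)^2d\mu\qquad\text{for each }l.$$

The same holds with $\nu$ in place of both measures. Fatou's lemma for series gives

$$R(\theta)\le\liminf_nR_{T_n}(\theta_n)\le C. \tag{B.4}$$

*Step 3: identification of the limit.* For $\vartheta=(b,\psi)\in\Theta$, write $m_\vartheta^L(z)=u^\tau b+\Pi_L\psi(x)$. Wherever $G_\psi(x)<\infty$, the series $\sum_ld_l\psi(x)$ converges absolutely to $\psi(x)$. The Cauchy–Schwarz inequality and $\sum_{l>L}l^{-2}\le1/L$ give

$$|\psi(x)-\Pi_L\psi(x)|\le\{G_\psi(x)/L\}^{1/2}.$$

Hence, for any probability measure $\lambda$ with $\int G_\psi\,d\lambda\le C$,

$$\int|m_\vartheta-m_\vartheta^L|\,d\lambda\le(C/L)^{1/2}. \tag{B.5}$$

By (B.1), (B.2) and the triangle inequality,

$$\|F(m_{\theta_n}-m_{\theta_*},\mu_{T_n})\|\le V_{T_n}(\theta_n)^{1/2}+V_{T_n}(\theta_*)^{1/2}\to0.$$

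Two applications of (B.5) with $\lambda=\mu_{T_n}$ now give

$$\limsup_n\|F(m_{\theta_n}^L-m_{\theta_*}^L,\mu_{T_n})\|\le2(C/L)^{1/2}.$$

The function $m_{\theta_n}^L-m_{\theta_*}^L$ is a linear combination of a fixed finite subset of $\mathcal F$, with convergent coefficients. By (B.3), the left side equals $\|F(m_\theta^L-m_{\theta_*}^L,\mu)\|$.

By (B.4), we may apply (B.5) twice more with $\lambda=\mu$. This shows that $m_\theta-m_{\theta_*}\in L^1(\mu)$ and

$$\|F(m_\theta-m_{\theta_*},\mu)\|\le4(C/L)^{1/2}.$$

Let $L\to\infty$. The Fourier transform of the finite signed measure $(m_\theta-m_{\theta_*})\,d\mu$ vanishes almost everywhere, and hence everywhere by continuity. So $m_\theta=m_{\theta_*}$ $\mu$-a.e. Assumption 2.1(i) gives $\theta=\theta_*$, and (B.4) completes the proof. ∎

*Proof of Theorem 2.1.* Work on the event of Lemma B.2, which does not depend on $M$. If $\theta_*\in M$, then (B.2) gives $\limsup Q_T(M)\le R(\theta_*)$.

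Now let $M$ be any closed set with $\ell=\liminf Q_T(M)<\infty$. Choose $T_n\to\infty$ and $\theta_n\in M$ with

$$\gamma_{T_n}V_{T_n}(\theta_n)+R_{T_n}(\theta_n)\to\ell.$$

Both terms are nonnegative and $\gamma_{T_n}\to\infty$, so Lemma B.3 applies. It gives $\theta_n\to\theta_*$, whence $\theta_*\in M$, and it gives $\ell\ge R(\theta_*)$. This proves both limits. The statement about $\hat\theta_T$ is another application of Lemma B.3. ∎

*Proof of Theorem 2.2.* Each $M(A,D)$ is a closed subspace. Under the conditions of (iii), so is each $M(A,J,D)$, being the sum of a closed subspace and a finite-dimensional one.

Consider any finite list of closed models with integer charges, at least one of which contains $\theta_*$. By Theorem 2.1, the criterion diverges for those that do not contain $\theta_*$. For the others, its values eventually differ by less than one. Hence every minimizer of criterion plus charge is eventually a correct model of least charge.

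For (i), note that $\theta_*\in M(A,D)$ exactly when $A\supseteq A_*$ and $D$ is sufficient.

For (ii), $D$ is sufficient exactly when $\phi_S=0$ for all $S\not\subseteq D$. Thus the sufficient sets are the supersets of $D_*=\bigcup\{S:\phi_S\ne0\}$. By Theorem 2.1, the increase in $Q_T$ on deleting one regressor tends to infinity if the regressor belongs to $A_*$ or $D_*$, and to zero otherwise.

For (iii), let $J^\circ$ and $D^\circ$ be the sets of linear and nonlinear coordinates. By uniqueness of the Hoeffding decomposition, $\theta_*\in M(A,J,D)$ exactly when

$$A\supseteq A_*,\qquad D\supseteq D^\circ,\qquad J\cup D\supseteq J^\circ\cup D^\circ.$$

The charge equals $|A|+|D|+|J\cup D|$. Among these triples it is minimized only by $(A_*,J^\circ,D^\circ)$. ∎

*Proof of Theorem 2.3.* Almost surely, no observation falls in a null cell of any of the product partitions. By the product structure, the residuals and $R_T(\theta)$ for $\theta\in M(A,D)$ are then unchanged when unused coordinates are added. In particular, $R(\theta_*)$ is the same for all large $k$.

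Let $\Lambda_k$ be the standard normal law on $R^{2k}$. Apply Lemma B.1 with $\Lambda=\sum_k2^{-k}\Lambda_k$ on the disjoint union of these spaces. By (B.1), $\gamma_T\sum_k2^{-k}V_T^{(k)}(\theta_*)\to0$. Hence

$$\limsup_TQ_T^\infty(M(A_*,D_*))\le R(\theta_*). \tag{B.6}$$

Let $c_*$ be the charge of the true pair. Since $Q_T^\infty\ge0$, every minimizer eventually has charge at most $c_*+R(\theta_*)+1$. It therefore uses only the first $k$ coordinates, for a fixed large $k$.

For these finitely many models and $k_T\ge k$, the residual statistic is at least $2^{-k}V_T^{(k)}$. Apply Theorem 2.1 to the first $k$ coordinates, with $2^{-k}\gamma_T$ in place of $\gamma_T$. It shows that $Q_T^\infty\to\infty$ for wrong models and $\liminf Q_T^\infty\ge R(\theta_*)$ for correct ones. A correct pair other than $(A_*,D_*)$ contains it strictly, and so has charge at least $c_*+1$. Comparison with (B.6) finishes the proof. ∎

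## APPENDIX C

This appendix proves Theorems 2.4 and 2.5. A test $\chi_T$ is a $[0,1]$-valued function of the first $T$ observations, giving the probability of rejection.

LEMMA C.1. *Let a family of laws be indexed by a nonempty completely metrizable space $\Gamma$. Suppose that $g\mapsto E_g\chi_T$ is continuous for each $T$, and that $E_g\chi_T\to0$ for each $g$. Then there are a nonempty open set $O\subseteq\Gamma$ and an integer $T_0$ such that $E_g\chi_T\le1/2$ for all $g\in O$ and $T\ge T_0$.*

*Proof.* The closed sets $\bigcap_{T\ge n}\{g:E_g\chi_T\le1/2\}$, $n\ge1$, cover $\Gamma$. By Baire's theorem, one of them has an interior point. ∎

*Proof of Theorem 2.4.* (i)⇒(ii). The dyadic projections are contractions that converge strongly to the identity. They therefore converge uniformly on relatively compact sets. Choose a subsequence of the dyadic partitions for which

$$\|\phi-\Pi_l\phi\|_{L^2(\nu)}\le2^{-l}\|\phi\|_{\mathbb B}\qquad\text{for all }\phi\in\mathbb B,\ l\ge1.$$

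Then $\int G_\phi\,d\nu<\infty$ for every $\phi\in\mathbb B$. The bounded density gives $\int G_\phi\,d\mu<\infty$. So A.3 holds and Theorem 2.2 applies.

(ii)⇒(iii). With $w\equiv1$, every law in $\mathcal C(\mathbb B)$ satisfies the conditions in (ii). Reject when $\hat A\ne\emptyset$.

(iii)⇒(i). Suppose that $\chi_T$ is consistent and that (i) fails.

*An oscillating sequence.* The unit ball of $\mathbb B$ contains functions $g_n$ whose mutual $L^2(\nu)$ distances are at least some $\delta>0$. They are bounded in $L^\infty(\nu)$. Since $L^1(\nu)$ is separable, we may assume that they converge weak\*. Put $f_n=g_{2n}-g_{2n+1}$. Along a further subsequence,

$$\|f_n\|_{\mathbb B}\le2,\qquad f_n\to0,\qquad f_n^2\to v\quad\text{weak* in }L^\infty(\nu), \tag{C.1}$$

with $\int v\,d\nu\ge\delta^2$. Thus $S=\{v\ge\delta^2/2\}$ has positive measure.

*A family of null laws.* Let $\sigma$ be the product of the uniform law on $\{-1,1\}$ and $\nu$. Define

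$$\Gamma=\{(\phi,h)\in\mathbb B\times L^\infty(\sigma):\ \|\phi\|_\infty<1/2,\ \|h-3/2\|_\infty<1/2\}.$$

This is an open subset of a Banach space, and so is completely metrizable. Given $(\phi,h)$, let $(Y,\xi,X)$ have density

$$p_{\phi,h}(y,\xi,x)=\frac{\{1+y\phi(x)\}h(\xi,x)}{2\int h\,d\sigma},\qquad y=\pm1,$$

with respect to counting measure times $\sigma$. We observe i.i.d. copies of $(Y,U,X)$, where $U=u(\xi,X)$ and $u(\xi,x)=\xi1_S(x)$.

These laws belong to $\mathcal C(\mathbb B)$ and have $\beta_*=0$. The density depends continuously on $(\phi,h)$ in the supremum norm. Lemma C.1 therefore supplies $O$ and $T_0$.

*An alternative in the limit.* Fix $(\phi,h)\in O$ and set

$$\phi_n=\phi+\epsilon f_n,\qquad h_n=h\,(1+\epsilon uf_n/v),$$

with $u/v=0$ off $S$. For small $\epsilon\in(0,1/2)$, all the pairs $(\phi_n,h_n)$ lie in $O$. By (C.1), $\int h_n\,d\sigma\to\int h\,d\sigma$, and $p_{\phi_n,h_n}$ converges weak\* to

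$$p_\infty(y,\xi,x)=\frac{[1+y\{\phi(x)+\epsilon^2u(\xi,x)\}]\,h(\xi,x)}{2\int h\,d\sigma}.$$

This law belongs to $\mathcal C(\mathbb B)$, with $\phi_*=\phi$ and $\beta_*=\epsilon^2\ne0$.

The densities are uniformly bounded, and finite sums of product functions are dense in $L^1$ of the $T$-fold product space. Hence the $T$-fold product densities also converge weak\*, for each fixed $T$. It follows that

$$E_{p_\infty}\chi_T=\lim_nE_{(\phi_n,h_n)}\chi_T\le1/2\qquad\text{for all }T\ge T_0.$$

This contradicts consistency under $p_\infty$. ∎

*Proof of Theorem 2.5.* In each part, suppose that a consistent procedure exists.

(i) Let $\Gamma$ be the set of mean-zero probability densities for $\zeta_t$. It is closed in the Banach space with norm $\|g\|=\int(1+|y|)|g(y)|\,dy$. This norm dominates total variation, so Lemma C.1 supplies $O$ and $T_0$.

Fix $g\in O$ and let $g^\epsilon=g(\cdot-\epsilon)$. Let $b_n$ be the uniform density on the unit interval centred at $-(n-1)\epsilon$. Then $g_n=(1-1/n)g^\epsilon+b_n/n$ has mean zero, and

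$$\limsup_n\|g_n-g\|\le\|g^\epsilon-g\|+\epsilon.$$

Translation is continuous in this norm. So, for a small $\epsilon>0$, $g_n\in O$ for all large $n$. But $g_n\to g^\epsilon$ in total variation, whence $E_{g^\epsilon}\chi_T\le1/2$ for all $T\ge T_0$. Since $g^\epsilon$ has mean $\epsilon\ne0$, this is a contradiction.

(ii) Let $\Gamma$ be the closed cone of even nonnegative functions in $L^1[-\pi,\pi]$. To $g\in\Gamma$ assign the centred Gaussian sequence with autocovariances

$$c(j)=1\{j=0\}+\int_{-\pi}^\pi\cos(jy)g(y)\,dy.$$

Its finite-dimensional covariance matrices are nonsingular and depend continuously on $g$. Lemma C.1 again supplies $O$ and $T_0$.

Fix $g\in O$. For a small $\epsilon>0$, all the functions $g_n=g+(\epsilon n/2)1_{[-1/n,1/n]}$ lie in $O$. Their autocovariances converge to $c(j)+\epsilon$. So the law of the first $T$ terms under $g_n$ converges in total variation to that of $(\zeta_t+b)_{t\le T}$, where $\zeta$ has the law assigned to $g$ and $b\sim N(0,\epsilon)$ is independent of it.

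Under this mixture the rejection probability is at most $1/2$ for all $T\ge T_0$. Conditionally on $b\ne0$, however, the data follow an alternative with $\beta_*=b$. By dominated convergence the rejection probability tends to one, a contradiction.

(iii) Let $s_t$ be i.i.d. fair signs. Independently, let $\xi_t^{(j)}$, $j\ge1$, be independent stationary Markov chains on $\{-1,1\}$, where chain $j$ changes sign at each step with probability $\pi_j\in(0,1/2]$. Put

$$X_{t1}=s_t\sum_{j\ge1}2^{-j}\xi_t^{(j)},\qquad X_{t2}=s_t.$$

Each component process is mixing in the sense of ergodic theory, and hence so is their product. Thus $\{X_t\}$ is stationary and ergodic. At a fixed time, $X_{t1}$ is uniform on $[-1,1]$ and independent of $X_{t2}$. So $D_*=\{1,2\}$, whatever the values of the $\pi_j$.

For $k\ge2$, define the $k$th *frozen process* by holding the chains $j\ge k$ at their time-one values. Condition on these values, and write $\eta=\sum_{j\ge k}2^{-j}\xi_1^{(j)}$, which is almost surely irrational. The conditional process is stationary and ergodic. It satisfies $X_{t1}=s_t(a_t+\eta)$, where $a_t$ is nondegenerate, independent of $s_t$, and takes finitely many rational values.

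Because $\eta$ is irrational, $X_{t1}$ determines $s_t$. Since $X_{t1}$ takes finitely many values, $X_{t1}+X_{t2}$ is a polynomial in $X_{t1}$. It is not a function of $X_{t2}$. So almost every conditional law belongs to the class and has $D_*=\{1\}$. By dominated convergence, $P(\hat D=\{1\})\to1$ under the $k$th frozen process.

The law of that process depends only on $\pi_1,\ldots,\pi_{k-1}$. We may therefore choose the $\pi_j$ recursively, starting from $\pi_1=1/2$ and $T_1=1$. For $k\ge2$, take $T_k>T_{k-1}$ such that $P(\hat D=\{1\})\ge3/4$ at sample size $T_k$ under the $k$th frozen process. Then put $\pi_k=2^{-k-2}/T_k$.

The full process agrees with the $k$th frozen process up to time $T_k$, except on an event of probability at most $T_k\sum_{j\ge k}\pi_j\le1/8$. Under the full process, the rule therefore selects $\{1\}$ with probability at least $5/8$ at every sample size $T_k$, $k\ge2$. This contradicts consistency, since $D_*=\{1,2\}$. ∎
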